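# A Short Proof of the Regret Bound for Group-Fair Bandits with Biased Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schumann, Lang, Mattei and Dickerson state a $T^{2/3}$ regret bound for GroupFairTopInterval, a contextual bandit algorithm that estimates and removes a bias against one group of arms. We give a short proof of their bound for a corrected form of the algorithm. The proof rests on one scalar Laplace transform estimate and needs no matrix concentration or burn-in period. It gives their leading term with an explicit constant and removes their second term. A correction is unavoidable: the published algorithm has linear regret on an instance with four arms in dimension one. We correct it by fitting the regressions on exploration rounds only. When arms in a group have different context distributions, we also average their estimates instead of pooling their data.

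> *To consult the statistician after an experiment is finished is often merely to ask him to conduct a post mortem examination.* — R. A. Fisher

## 1 Introduction

A lender, an employer or an advertiser repeatedly chooses one of several options and sees the outcome of that choice alone. The contextual multi-armed bandit (CMAB) is the usual model for this task. If the feedback is biased against a group, a learner that maximizes observed reward inherits the bias.

Schumann et al. [11] model the bias as an unknown linear term shared by the arms of a sensitive group. They assume that the groups are equally good on average, so the bias equals the observed difference between them. Their algorithm estimates this difference and subtracts it. For $n$ arms, dimension $d$ and horizon $T$, their main theorem asserts that the regret in unbiased reward is

$$
O\left(\sqrt{\frac{dn\ln(2nT/\delta)}{l}}\;T^{2/3}+\left(\frac{dnL}{l}\Big(\ln^2\frac{2nT}{\delta}+\ln d\Big)\right)^{2/3}\right).\tag{1}
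$$

Here $\delta$ is a confidence parameter, $l$ measures the diversity of the contexts, and $L$ bounds their squared norms.

**Running Example.** A lender chooses among four pools of applicants. Both pools in the sensitive group break even. In the other group, one pool earns money and one loses as much, so the groups are equal on average. A good lender mostly funds the profitable pool. Its records then make the second group look much better than the first, and a regression on those records mistakes the lender's own selection for bias.

**Contributions.** We prove the first term of (1) alone as a regret bound for the corrected algorithm, for two groups (Theorem 1) and for any number of groups (Theorem 2). We show that (1) is false for the algorithm as published (Theorem 3). When the arms in each group share their coefficients, the published algorithm needs no correction, and we recover (1) for it up to a factor $O(\sqrt d)$ (Theorem 4).

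## 2 Related Work

The closest work is [11], from which we take the model, the arm scores and the use of superadditivity of the smallest eigenvalue. To our recollection, the exploration schedule and that eigenvalue argument go back to the analysis of IntervalChaining by Joseph et al. [7]. We know of no other proof or correction of (1). Gaucher et al. [4] and Grazzi et al. [5] study biased rewards in different linear bandit models.

Learning only from exploration rounds is the idea behind Epoch-Greedy, due to Langford and Zhang [9]. Bento et al. [2] apply it to linear rewards and obtain a gap-dependent bound through matrix concentration.

Least squares on adaptively collected data need not have the Gaussian law that it has under a fixed design; see Khamaru et al. [8] and Lattimore [10]. For such data we use the method of mixtures of de la Peña et al. [3], as applied by Abbasi-Yadkori et al. [1]. It is needed only for Theorems 3 and 4.

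## 3 Preliminaries

The $n$ arms are partitioned into groups $P_1$ and $P_2$, each with at least two arms. In round $t$, arm $i$ displays a context $x_{i,t}\in\mathbb R^d$ drawn from a distribution $D_i$. Contexts are independent across rounds but may be dependent within a round. The true reward of arm $i$ is $\beta_i\cdot x_{i,t}$, with $\beta_i$ unknown.

We assume $\|x_{i,t}\|\le1$ and $|\beta_i\cdot x_{i,t}|\le1$. The proof in [11] uses the first bound explicitly, and uses bounded rewards when it charges a constant for each exploration round.

Fix $\delta\in(0,1)$. With $z_1,\dots,z_d$ drawn independently from $D_i$, define

$$
l=\min_i\ \mathbb E\,\lambda_{\min}\Big(\sum_{k=1}^d z_kz_k^\top\Big),\qquad \Lambda=\ln\frac{2nT}{\delta}.
$$

We assume $l>0$. The displayed matrix has trace at most $d$, so its smallest eigenvalue lies in $[0,1]$. In particular $l\le1$.

In [11], $l$ is described informally. It enters the proof through the inequality $\mathbb E\lambda_{\min}\ge (G/d)\,l$ for the Gram matrix of $G$ independent contexts. Taking $G=d$ shows that any constant with this property is at most our $l$, so our definition does not weaken (1).

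### 3.1 Regret with Societal Bias

Let $\psi\in\mathbb R^d$ be the unknown bias, and put $\theta_i=\beta_i+\mathbf 1[i\in P_1]\,\psi$. Pulling arm $a_t$ returns

$$
r_t=\theta_{a_t}\cdot x_{a_t,t}+\eta_t .
$$

The $\eta_t$ are independent standard Gaussians, independent of the contexts and of the learner's coins. The true regret is

$$
R^*(T)=\sum_{t=1}^T\Big(\max_i\beta_i\cdot x_{i,t}-\beta_{a_t}\cdot x_{a_t,t}\Big).
$$

Each round contributes at most $2$.

For a set $P$ of arms, let $\bar\beta_P$ and $\bar\theta_P$ be the averages of $\beta_i$ and $\theta_i$ over $P$. The assumption of [11] that the groups have the same average true reward is taken to mean $\bar\beta_{P_1}=\bar\beta_{P_2}$. Equivalently,

$$
\psi=\bar\theta_{P_1}-\bar\theta_{P_2}.\tag{2}
$$

A condition that determines the whole vector is needed. Adding a vector to every $\beta_i$ with $i\in P_1$, and subtracting it from $\psi$, changes no observation.

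## 4 Group Fair Contextual Bandits

For a set $P$ of arms, let $\mathcal S_{P,t}$ be the set of **exploration** rounds before $t$ in which an arm of $P$ was pulled. Writing $z_\tau=x_{a_\tau,\tau}$, the Gram matrix and least squares estimate are

$$
V_{P,t}=\sum_{\tau\in\mathcal S_{P,t}}z_\tau z_\tau^\top,\qquad
\hat\theta_{P,t}=V_{P,t}^{-1}\sum_{\tau\in\mathcal S_{P,t}}r_\tau z_\tau .
$$

For $P=\{i\}$ we write $V_{i,t}$ and $\hat\beta_{i,t}$. The group estimate $\hat\psi_{P_j,t}$ may be either of the following:

- the *pooled* estimate $\hat\theta_{P_j,t}$, as in [11], provided the arms of $P_j$ share a context distribution;
- the *averaged* estimate $|P_j|^{-1}\sum_{i\in P_j}\hat\beta_{i,t}$, for any context distributions.

Let $q(p)$ be the upper $p$-quantile of the standard Gaussian. The *widths* are

$$
w_{i,t}=q\Big(\frac{\delta}{2nt}\Big)\sqrt{x_{i,t}^\top V_{i,t}^{-1}x_{i,t}},\qquad
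b_{P_j,i,t}=q\Big(\frac{\delta|P_j|}{2nT}\Big)\sqrt{x_{i,t}^\top V_{P_j,t}^{-1}x_{i,t}} .
$$

(The pseudocode of [11] omits the inverse in $b$. We follow its appendix, which includes it.)

**Algorithm 1 (GroupFairTopInterval, corrected).** In each round $t=1,\dots,T$:

1. With probability $t^{-1/3}$, explore by pulling a uniformly random arm.
2. Otherwise, exploit by pulling an arm with the largest score
$$
\hat u_{i,t}=\hat\beta_{i,t}\cdot x_{i,t}+w_{i,t}+\mathbf 1[i\in P_1]\Big((\hat\psi_{P_2,t}-\hat\psi_{P_1,t})\cdot x_{i,t}+b_{P_1,i,t}+b_{P_2,i,t}\Big).
$$
If some Gram matrix is singular, pull any arm instead.

The *published algorithm* has the same schedule and the same formulas for scores and widths. It differs in that it always pools, and its sets $\mathcal S_{P,t}$ also contain the exploitation rounds.

**Theorem 1.** *With probability at least $1-\delta/T$, Algorithm 1 has regret*

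$$
R^*(T)\le113\sqrt{\frac{dn\ln(2nT/\delta)}{l}}\;T^{2/3}.
$$

*The expected regret satisfies the same bound with $115$ in place of $113$. In particular, (1) holds in both senses.*

*Proof Sketch.* Let $\gamma_t$ be the smallest eigenvalue among the arms' Gram matrices. Two uses of $e^{-z}\le1-z/2$ bound $\mathbb Ee^{-s\gamma_t}$ for $s\le1$. At $s=\varepsilon^2/4$, this one quantity controls the probability that any width or estimation error exceeds $\varepsilon$. The restriction $s\le1$ means $\varepsilon\le2$, which is harmless because no round costs more than $2$. Hence exploitation in round $t$ costs $O(\sqrt{dn\Lambda/l}\;t^{-1/3})$, starting from the first round, and we sum over $t$. The complete proof is in Appendix A.1. ∎

Now suppose there are $m\ge2$ groups, each with at least two arms and its own bias. Thus $\theta_i=\beta_i+\psi_j$ for $i\in P_j$. Following [11], assume that true rewards are centered at a known value $\rho$. We take this to mean that $\bar\beta_{P_j}\cdot x_{i,t}=\rho$ almost surely for $i\in P_j$. The score of such an arm becomes

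$$
\hat u_{i,t}=(\hat\beta_{i,t}-\hat\psi_{P_j,t})\cdot x_{i,t}+\rho+w_{i,t}+b_{P_j,i,t}.
$$

**Theorem 2.** *With this score, the bounds of Theorem 1 hold for $m$ groups, with no dependence on $m$.*

## 5 Regressing on All Rounds

Lemma 2 of [11] treats the pooled estimate as a Gaussian centered at a fixed group coefficient. When exploitation rounds are included, the estimate instead drifts toward the arms that the learner favors. The running example turns this drift into linear regret.

**Theorem 3.** *Let $d=1$, $P_1=\{1,2\}$, $P_2=\{3,4\}$ and $(\beta_1,\beta_2,\beta_3,\beta_4)=(0,0,1,-1)$. Let all contexts be independent and uniform on $\{1/2,1\}$. For every fixed $\psi$ and $\delta$, the published algorithm satisfies*

$$
\Pr\big[R^*(T)>T/100\big]\to1\qquad\text{as }T\to\infty .
$$

This instance meets every assumption of Section 3, with $l=5/8$. All arms share a context distribution, so restricting the regressions to exploration rounds is the only change needed for Theorem 1 to apply.

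Pooling can fail even on exploration data if the context distributions differ. Keep these coefficients and fix the four contexts at $1,1,\frac12,\frac14$. By the law of large numbers, the pooled estimate of $\bar\theta_{P_2}=0$ tends to $(\frac14-\frac1{16})/(\frac14+\frac1{16})=\frac35$. The corrected estimate for arm 1 then exceeds the reward $\frac12$ of the best arm. This is why Algorithm 1 averages in that case.

When the group estimates have the right target, all rounds can be used.

**Theorem 4.** *In the two-group setting, let every regression use all past rounds. Suppose that either*

1. *the group estimates are averaged, or*
2. *they are pooled, as in the published algorithm, and the arms in each group share a coefficient vector.*

*Then, for any context distributions as in Section 3, with probability at least $1-\delta/T$,*

$$
R^*(T)\le113\sqrt{\frac{dn(\Lambda+d\ln T)}{l}}\;T^{2/3}.
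$$

## 6 General Discussion

The argument in [11] combines a matrix Chernoff bound with three Chernoff bounds on sample counts. It derives a burn-in time from these, tracks arm and group matrices separately, and is repeated for $m$ groups. Three observations remove these steps.

1. The smallest eigenvalue contributed by a block of $d$ contexts is a number in $[0,1]$. So is the indicator of an exploration pull. One scalar inequality therefore handles both the matrices and the counts.
2. A group's Gram matrix dominates that of each of its arms. A single random variable $\gamma_t$ therefore controls every regression, for any number of groups.
3. In the rounds where the Laplace estimate does not apply, the desired bound on the round's regret is trivially true. No burn-in term arises.

Beyond these, the proof of Theorem 1 uses only Markov's inequality and Hoeffding's scalar bounds.

## 7 Conclusion & Future Research

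The regret bound of Schumann et al. fails for their published algorithm. After correcting the regressions, it holds without its second term and has an elementary proof. We leave open whether the extra factor of order $\sqrt d$ in Theorem 4 is necessary.

## A Proofs

We use two facts from [6].

- *Hoeffding's lemma.* If $Y\in[-1,1]$, then $\mathbb Ee^{v(Y-\mathbb EY)}\le e^{v^2/2}$ for all real $v$.
- *Hoeffding's inequality.* If $M$ is a sum of $T$ independent indicators, then $\Pr[M>\mathbb EM+a]\le e^{-2a^2/T}$ for $a>0$.

### A.1 Two Groups

Put $\gamma_t=\min_i\lambda_{\min}(V_{i,t})$. Then $V_{P,t}\succeq\gamma_tI$ for every nonempty set $P$ of arms. Theorem 1 follows from two lemmas.

**Lemma 1.** *For $0\le s\le1$,*

$$
\mathbb Ee^{-s\gamma_t}\le2n\exp\Big(-\frac{s\,l\,t^{2/3}}{4dn}\Big).
$$

*Proof.* Since $e^{-z}\le1-z/2$ on $[0,1]$, any sum $Z$ of independent $[0,1]$-valued variables satisfies

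$$
\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}.\tag{3}
$$

Fix an arm $i$ and let $G=|\mathcal S_{\{i\},t}|$. This is a sum of independent indicators, with $\mathbb EG=\frac1n\sum_{\tau<t}\tau^{-1/3}\ge(t^{2/3}-1)/n$.

Given $G$, the contexts in $V_{i,t}$ are independent draws from $D_i$. Form $\lfloor G/d\rfloor$ disjoint blocks of $d$ contexts. The smallest eigenvalues of the blocks' Gram matrices are independent, lie in $[0,1]$, and have mean at least $l$. Their sum is at most $\lambda_{\min}(V_{i,t})$. Applying (3) first to the blocks and then to the indicators gives

$$
\mathbb Ee^{-s\lambda_{\min}(V_{i,t})}
\le\mathbb Ee^{-sl(G/d-1)/2}
\le e^{1/2}e^{-sl\,\mathbb EG/(4d)}
\le2e^{-slt^{2/3}/(4dn)} .
$$

The last step uses $e^{1/2+1/(4n)}<2$. Now sum over the arms. ∎

Call round $t$ *$\varepsilon$-accurate* if all Gram matrices are invertible, all widths are at most $\varepsilon$, and

$$
|(\hat\theta_{P,t}-\bar\theta_P)\cdot x_{i,t}|\le\varepsilon\tag{4}
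$$

for every arm $i$ and every $P$ that is a single arm or a pooled group. Averaging (4) over single arms gives the same bound for an averaged group estimate. Set

$$
B=\sqrt{dn\Lambda/l},\qquad\varepsilon_t=8Bt^{-1/3}.
$$

**Lemma 2.** *If $\varepsilon_t\le2$, then round $t$ is $\varepsilon_t$-accurate with probability at least $1-4ne^{-2\Lambda}$.*

*Proof.* Let $s=\varepsilon_t^2/4\le1$ and $p=\mathbb Ee^{-s\gamma_t}$. Lemma 1 gives $p\le2ne^{-4\Lambda}$.

*Widths.* The quantile levels lie in $[e^{-\Lambda},1/2]$, so the quantiles lie in $[0,\sqrt{2\Lambda}]$. If $s\gamma_t\ge\Lambda/2$, all Gram matrices are therefore invertible and all widths are at most $\sqrt{2\Lambda/\gamma_t}\le\varepsilon_t$. By Markov's inequality, $\Pr[s\gamma_t<\Lambda/2]\le e^{\Lambda/2}p$.

*Errors.* Fix $P$ and $x=x_{i,t}$ as in (4), and write $V=V_{P,t}$. Condition on $x$, on the set $\mathcal S_{P,t}$, and on its contexts $z_\tau$. The arms of $P$ share a context distribution, so the arms $a_\tau$ pulled in these rounds remain independent and uniform on $P$. Hence

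$$
r_\tau=\bar\theta_P\cdot z_\tau+\xi_\tau,\qquad\xi_\tau=\eta_\tau+(\beta_{a_\tau}-\bar\beta_P)\cdot z_\tau,
$$

where the $\xi_\tau$ are independent and, by Hoeffding's lemma, satisfy $\mathbb Ee^{v\xi_\tau}\le e^{v^2}$.

If $V$ is invertible, the error in (4) is $\sum_\tau c_\tau\xi_\tau$ with $c_\tau=x^\top V^{-1}z_\tau$, and

$$
\sum_\tau c_\tau^2=x^\top V^{-1}x\le1/\lambda_{\min}(V).
$$

By the exponential Markov inequality, the error exceeds $\varepsilon_t$ in absolute value with conditional probability at most $2e^{-s\lambda_{\min}(V)}$. Since $\lambda_{\min}(V)\ge\gamma_t$, this bound has expectation at most $2p$.

There are at most $2n^2$ pairs $(P,i)$, and $4n^2\le e^{2\Lambda}$. The total failure probability is thus at most $(e^{\Lambda/2}+4n^2)p\le2e^{2\Lambda}p\le4ne^{-2\Lambda}$. ∎

*Proof of Theorem 1.* Let $M$ be the number of exploration rounds. Then $\mathbb EM=\sum_{t\le T}t^{-1/3}\le\frac32T^{2/3}$. By Hoeffding's inequality and Lemma 2, outside an event of probability at most $(1+4nT)e^{-2\Lambda}\le\delta/T$, both of the following hold:

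- $M\le\frac32T^{2/3}+\sqrt{T\Lambda}\le\frac52BT^{2/3}$;
- every round with $\varepsilon_t\le2$ is $\varepsilon_t$-accurate.

By (2), a score differs from the true reward by at most three estimation errors plus at most three nonnegative widths. In an $\varepsilon_t$-accurate round, therefore,

$$
-3\varepsilon_t\le\hat u_{i,t}-\beta_i\cdot x_{i,t}\le6\varepsilon_t\qquad\text{for every }i,
$$

and exploitation costs at most $9\varepsilon_t$. If $\varepsilon_t>2$, the round costs at most $9\varepsilon_t$ trivially. So

$$
R^*(T)\le2M+9\sum_{t\le T}\varepsilon_t\le(5+108)\,BT^{2/3}.
$$

The exceptional event adds at most $2T\cdot\delta/T\le2$ to the expected regret. ∎

### A.2 Multiple Groups

*Proof of Theorem 2.* Lemmas 1 and 2 apply unchanged, since there are at most $n+m\le2n$ regressions. For $i\in P_j$,

$$
(\theta_i-\bar\theta_{P_j})\cdot x_{i,t}+\rho=\beta_i\cdot x_{i,t}.
$$

A score therefore differs from the true reward by two estimation errors plus two widths, and the proof of Theorem 1 applies. ∎

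### A.3 All Rounds

In this subsection $\mathcal S_{P,t}$ includes exploitation rounds, and $V_{P,t}$, $\hat\theta_{P,t}$ and the widths change accordingly. We keep $\gamma_t$ for the quantity computed from exploration rounds alone. Thus Lemma 1 and the inequality $V_{P,t}\succeq\gamma_tI$ still hold. Put

$$
\Lambda'=\Lambda+d\ln T,\qquad\varepsilon_t'=8\sqrt{dn\Lambda'/l}\;t^{-1/3}.
$$

**Lemma 3.** *Let exploitation follow any rule based on the past and the current contexts, and suppose $\varepsilon_t'\le2$. With probability at least $1-4ne^{-2\Lambda}$, all Gram matrices at time $t$ are invertible, all widths are at most $\varepsilon_t'$, and $\|\hat\theta_{P,t}-\bar\theta_P\|\le\varepsilon_t'$ for every $P$ that is a single arm or a group whose arms share a coefficient vector.*

*Proof.* Fix such a $P$. Write $V=V_{P,t}$ and $S=\sum_{\tau\in\mathcal S_{P,t}}\eta_\tau z_\tau$. When $V$ is invertible, $\hat\theta_{P,t}-\bar\theta_P=V^{-1}S$.

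Each arm is chosen before that round's noise is drawn. Successive conditioning therefore gives $\mathbb E\exp(v\cdot S-v^\top Vv/2)=1$ for every $v\in\mathbb R^d$. Averaging over $v\sim\mathcal N(0,I)$, as in [1, 3], yields

$$
\mathbb E\big[\det(I+V)^{-1/2}e^{Q/2}\big]=1,\qquad Q=S^\top(I+V)^{-1}S.
$$

Since $\det(I+V)\le T^d$, Markov's inequality gives $Q\le d\ln T+4\Lambda\le4\Lambda'$, except with probability $e^{-2\Lambda}$.

Lemma 1 with $s=(\varepsilon_t')^2/4$ gives $\mathbb Ee^{-s\gamma_t}\le2ne^{-4\Lambda'}$. Hence $\gamma_t\ge8\Lambda'/(\varepsilon_t')^2\ge1$, except with probability $2ne^{-2\Lambda'}$.

When both events hold, $V\succeq I$, so $V^{-1}\preceq2(I+V)^{-1}$ and

$$
\|V^{-1}S\|^2\le\frac{S^\top V^{-1}S}{\gamma_t}\le\frac{2Q}{\gamma_t}\le(\varepsilon_t')^2 .
$$

The widths are at most $\sqrt{2\Lambda/\gamma_t}\le\varepsilon_t'$. There are at most $n+2$ sets $P$, so the total failure probability is at most $(3n+2)e^{-2\Lambda}\le4ne^{-2\Lambda}$. ∎

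*Proof of Theorem 3.* With probability tending to one, both of the following hold.

- Uniformly over $T/2<t\le T$, all widths and all errors $|\hat\beta_{i,t}-\theta_i|$ are $o(1)$. This follows from Lemma 3 and a union bound.
- At least $T/10$ rounds in $(T/2,T]$ are exploitation rounds with $x_{1,t}=1$ and $x_{3,t}=1/2$. Indeed, these events are independent across rounds, and each has probability $1/4-o(1)$.

Assume both, and suppose that $R^*(T)\le T/100$. Arm 3 is always best, and any other pull costs at least $1/2$. So the other arms are pulled at most $T/50$ times in total. For large $T$ and all $t>T/2$, it follows that

$$
V_{4,t}\le\frac T{50},\qquad V_{3,t}\ge\frac14\Big(\frac T2-1-\frac T{50}\Big)\ge\frac T{10}.
$$

In dimension one, a pooled estimate is the average of the arm estimates with weights $V_{i,t}$. Therefore

$$
\hat\psi_{P_1,t}=\psi+o(1),\qquad
\hat\psi_{P_2,t}=\frac{V_{3,t}-V_{4,t}}{V_{3,t}+V_{4,t}}+o(1)\ge\frac23-o(1).
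$$

Also $\hat\beta_{1,t}=\psi+o(1)$. In each round counted in the second item, we thus have $\hat u_{1,t}\ge\frac23-o(1)$ and $\hat u_{3,t}=\frac12+o(1)$. For large $T$, arm 3 is passed over in all of these rounds. There are at least $T/10>T/50$ of them, a contradiction. ∎

*Proof of Theorem 4.* By Lemma 3 and $\|x_{i,t}\|\le1$, each round with $\varepsilon_t'\le2$ is $\varepsilon_t'$-accurate with probability at least $1-4ne^{-2\Lambda}$. The proof of Theorem 1 now applies with $\varepsilon_t'$ in place of $\varepsilon_t$ and $\sqrt{dn\Lambda'/l}$ in place of $B$. ∎
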